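# Short Proofs of Early-Stopping Guarantees for Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A first-order method can produce a good classifier well before it solves the training problem. The main theorem of Hough and Vavasis makes this precise for the soft-margin support vector machine (SVM): on data consisting of two clusters and some noise, any vector within an explicit distance of the perturbed dual optimizer yields a hyperplane that separates the clusters with a prescribed margin. We prove this theorem, with its original constants, from one upper bound and one lower bound on the total loss. No estimate of the optimal margins or the optimal intercept is needed, and the corresponding hypotheses can be dropped. We also give a short proof, with a smaller constant, of their iteration bound for separating ellipsoids by FISTA.

## 1 Introduction

Linear classifiers are commonly trained by convex optimization, but the accuracy needed for classification depends on the data. Hough and Vavasis [4] quantify this dependence in two settings. Their main result [4, Theorem 3.5] states how accurately a perturbed SVM dual must be solved in order to separate two clusters in the presence of noise. Their other principal result [4, Theorem 2.4] bounds the number of iterations that FISTA [2] needs for the ellipsoid separation problem (ESP). This note gives simpler proofs of both.

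The SVM argument in [4] has four stages:

1. Comparison with an explicit separator bounds the norm of the optimal normal vector (Lemma 3.4).
2. A stationarity argument bounds the optimal margins of the cluster points (Lemma 3.5 and Corollary 3.1).
3. Those margins are used to bound the optimal intercept, then the margins of the noisy points, and then the optimal loss (Appendix B.3).
4. The loss bound is transferred to the approximate classifier and converted back into a margin bound (Appendix B.3).

Our observation is that the comparison in the first stage already bounds the optimal loss, and does so well enough to recover the stated constants. The second and third stages can therefore be removed. The fourth then takes two displayed inequalities.

The soft-margin SVM is due to Cortes and Vapnik [3], and the loss used here is a smoothing of the hinge loss in the sense of Nesterov [9]. We take from [4] the explicit separator, the Lipschitz transfer of the loss, and the comparison of points within a cluster. All three steps are proved below. Talwar [11] also uses the principle that a badly classified point with many neighbors forces many bad margins, in an argument based on optimality conditions. The passage from approximate dual to approximate primal SVM solutions was studied by Hush et al. [7]. Ellipsoidal uncertainty in classification appears in [10], and Jiang, Moursi and Vavasis [8] obtain separators of ellipsoids from the infimal displacement vector of the primal-dual hybrid gradient method (PDHG). In place of that theory we use the classical characterization of a minimum-norm point, as in Wolfe [12].

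Hough and Vavasis have since divided their work into two papers. The main text of the SVM paper [5] regularizes the intercept, and its analysis of the data model again starts from bounds on the optimal margins. The theorem proved here is the one stated in [4]. We have not compared it with the treatment of the classical SVM in Appendix C of [5], and we make no claim about the revised constants. The ESP paper [6] retains the results from [8] and the simplex projections used in [4]. It also proves a faster rate for averaged residuals, which we do not consider.

Section 2 treats the ESP. Section 3, which is independent of it and has its own notation, treats the SVM and ends with the main theorem, Theorem 3.2. The appendix adapts the argument to a regularized intercept.

The contribution is thus a simplification of known theorems, with two small gains. The SVM theorem no longer requires any assumption on the optimal margins, and the ESP constant falls from $54\sqrt2$ to $36\sqrt2$. The only outside results used are first-order optimality conditions and, for the ESP, the convergence rate of FISTA.

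## 2 Ellipsoid separation

### 2.1 Modeling the problem for FISTA

Consider the ellipsoids in $\mathbb R^d$

$$C_i=\{c_i+A_ip:\|p\|\le1\},\quad i\in[j],\qquad D_i=\{d_i+B_iq:\|q\|\le1\},\quad i\in[l],$$

scaled so that all of $\|c_i\|,\|A_i\|,\|d_i\|,\|B_i\|$ are at most $1$. The sets $P=\operatorname{conv}\bigcup_iC_i$ and $Q=\operatorname{conv}\bigcup_iD_i$ then lie in the ball of radius $2$ about the origin. We assume that $\delta:=\operatorname{dist}(P,Q)>0$.

Let $\mathcal C$ be the cone of vectors $x$ made up of blocks $(\lambda_i,p_i)$, $i\in[j]$, and $(\mu_i,q_i)$, $i\in[l]$, with $\|p_i\|\le\lambda_i$ and $\|q_i\|\le\mu_i$. Put $b=(1,1,0)\in\mathbb R^{d+2}$ and

$$\mathcal Ax=\Big(\sum_i\lambda_i,\ \sum_i\mu_i,\ \sum_i(\lambda_ic_i+A_ip_i)-\sum_i(\mu_id_i-B_iq_i)\Big).$$

The first two entries of $\mathcal Ax$ control $\|x\|$ on $\mathcal C$, so $F(x)=\frac12\|b-\mathcal Ax\|^2$ has a minimizer $\bar x$ on $\mathcal C$. FISTA, started at $x_0$ with step $1/\|\mathcal A\|^2$, produces points $x_k\in\mathcal C$ satisfying [1, Theorem 10.34]

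$$F(x_k)-F(\bar x)\le\frac{2\|\mathcal A\|^2\|x_0-\bar x\|^2}{(k+1)^2},\qquad k\ge1.\tag{1}$$

### 2.2 Bounding the number of iterations

**Theorem 2.1.** *Write $v_k=b-\mathcal Ax_k=(s_k,t_k,w_k)$ and $m_k=(t_k-s_k)/2$. If*

$$k+1>\frac{36\sqrt2\,\|\mathcal A\|\,\|x_0-\bar x\|}{\delta^2},$$

*then $w_k^Tz<m_k<w_k^Tz'$ for all $z\in P$ and $z'\in Q$.*

*Proof.* As $p_i$ and $q_i$ vary, $\lambda_ic_i+A_ip_i$ ranges over $\lambda_iC_i$ and $\mu_id_i-B_iq_i$ ranges over $\mu_iD_i$. Hence the convex set of residuals $V=b-\mathcal A(\mathcal C)$ is

$$V=\{(1-\alpha,\ 1-\beta,\ \beta z'-\alpha z):\ \alpha,\beta\ge0,\ z\in P,\ z'\in Q\}.\tag{2}$$

Its point of minimum norm is $\bar v=b-\mathcal A\bar x=(s,t,w)$, so

$$\bar v^Tv\ge\|\bar v\|^2\qquad\text{for all }v\in V.\tag{3}$$

Represent $\bar v$ as in (2). Taking $v=b$ in (3) gives $s+t\ge0$. Suppose that $s\ge0$, the case $t\ge0$ being symmetric. Since $\alpha+s=1$, the point $\alpha z+sc_1$ lies in $P$. Therefore

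$$\delta\le\|z'-\alpha z-sc_1\|=\|w+tz'-sc_1\|\le\|w\|+2|t|+|s|\le\sqrt6\,\|\bar v\|.$$

Next, (3) and (1) give

$$\|v_k-\bar v\|^2\le\|v_k\|^2-\|\bar v\|^2\le\frac{4\|\mathcal A\|^2\|x_0-\bar x\|^2}{(k+1)^2},\qquad k\geq 1.$$

The resulting bound on $\|v_k-\bar v\|$ also holds for $k=0$, because $v_0-\bar v=\mathcal A(\bar x-x_0)$.

Finally, for arbitrary $z\in P$ and $z'\in Q$, let $u$ be either $(-1,1,-2z)$ or $(1,-1,2z')$. Then $u\in V$ by (2), and $\|u\|\le3\sqrt2$. Using (3) once more,

$$v_k^Tu\ge\|\bar v\|^2-3\sqrt2\,\|v_k-\bar v\|\ge\frac{\delta^2}{6}-\frac{6\sqrt2\,\|\mathcal A\|\,\|x_0-\bar x\|}{k+1}>0.$$

The two values of $v_k^Tu$ are $2(m_k-w_k^Tz)$ and $2(w_k^Tz'-m_k)$. $\square$

In [4, Theorem 2.4] the sufficient condition is $k+1\ge54\sqrt2\,\|\mathcal A\|\|x_0-\bar x\|/\delta_{\mathcal A}^2$, where $\delta_{\mathcal A}$ is the least displacement of the centers that destroys separability. Translating all the $c_i$ by a suitable vector of length $\delta$ makes $P$ meet $Q$. Thus $\delta_{\mathcal A}\le\delta$, and Theorem 2.1 implies that result.

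## 3 Support vector machines

### 3.1 The perturbed dual

Let $p_1,\dots,p_n\in\mathbb R^d$ have labels $y_i\in\{-1,1\}$, and let $H$ be the matrix with rows $y_ip_i^T$. The margin of point $i$ under the classifier $(w,t)$ is

$$\theta_i(w,t)=y_i(p_i^Tw+t).$$

As in [4], fix $\gamma=64/n$ and $\mu=n/128$. With $e$ denoting the vector of ones, the perturbed dual is

$$\max\Big\{g(r):=e^Tr-\tfrac12\|H^Tr\|^2-\tfrac\mu2\|r\|^2\ :\ r\in[0,\gamma]^n,\ y^Tr=0\Big\}.$$

Denote its unique maximizer by $r^*$. In the notation of [4], $r=(u,v)$ and $H^Tr=C^Tu-D^Tv$.

The primal objective is

$$f(w,t)=\tfrac12\|w\|^2+\Psi(w,t),\qquad \Psi(w,t)=\sum_{i=1}^n\psi(\theta_i(w,t)),$$

where

$$\psi(\theta)=\max_{0\le s\le\gamma}\Big\{s(1-\theta)-\frac\mu2s^2\Big\}=\begin{cases}\gamma(\frac34-\theta),&\theta\le\frac12,\\ \gamma(1-\theta)^2,&\frac12\le\theta\le1,\\ 0,&\theta\ge1.\end{cases}\tag{4}$$

The maximum formula shows that $\psi$ is nonnegative, nonincreasing and $\gamma$-Lipschitz. Taking $s=\gamma$ shows that $\psi(\theta)\ge\gamma(\frac34-\theta)$ for every $\theta$.

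The next lemma is ordinary SVM duality, included for completeness.

**Lemma 3.1.** *Let $w^*=H^Tr^*$. There is a $t^*$ such that $(w^*,t^*)$ minimizes $f$.*

*Proof.* The dual constraints are linear, so there is a multiplier $t^*$ for which $\nabla g(r^*)-t^*y$ lies in the normal cone of $[0,\gamma]^n$ at $r^*$. The $i$th entry of this vector is $1-\theta_i(w^*,t^*)-\mu r_i^*$. Hence $s=r_i^*$ attains the maximum in (4) at $\theta=\theta_i(w^*,t^*)$. For arbitrary $(w,t)$, choosing $s=r_i^*$ in each term of $\Psi$ and using $y^Tr^*=0$ gives

$$f(w,t)\ge g(r^*)+\tfrac12\|w-w^*\|^2,$$

with equality at $(w^*,t^*)$. $\square$

### 3.2 Assumptions on the data

We use the model of [4, Section 3.3]. Let $\sigma_1,\sigma_2\in[\frac12,1]$, $0<\rho<\sigma:=\min(\sigma_1,\sigma_2)$, and $\nu>0$. The *well-classified* points form two clusters:

- at least $n/3$ points with label $+1$ in the ball $B(\sigma_1e_1,\rho)$;
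- at least $n/3$ points with label $-1$ in the ball $B(-\sigma_2e_1,\rho)$.

The remaining points are *noisy*. There are at most $\nu n$ of them, they have arbitrary labels, and they lie in the smallest ball containing the two balls above. In particular, $\|p_i\|\le\max(\sigma_1,\sigma_2)+\rho\le2$ for all $i$, and so $\|H\|\le2\sqrt n$.

Define

$$a=\frac1{\sigma-\rho},\qquad W=\sqrt{a^2+128\nu\big(\tfrac34+2a\big)},\qquad \xi=W-1.$$

Then $W\ge a>1$, and $\xi$ is the constant of the same name in [4].

### 3.3 Separating the well-classified points

We first bound the margins obtained from an arbitrary vector $r$. Both labels occur, so $f(w,\cdot)$ is coercive and has a minimizer for every $w$.

**Theorem 3.1.** *Let $r\in\mathbb R^n$ and $w=H^Tr$, and let $t$ be any minimizer of $f(w,\cdot)$. Every well-classified point $i$ satisfies*

$$\theta_i(w,t)\ge\frac34-\frac{3W^2}{128}-2\rho W-4(3+\rho)\sqrt n\,\|r-r^*\|.\tag{5}$$

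*Proof.* The classifier $(ae_1,0)$ has margin at least $1$ on the well-classified points and at least $-2a$ on the noisy points. By Lemma 3.1,

$$\tfrac12\|w^*\|^2+\Psi(w^*,t^*)\le f(ae_1,0)\le\tfrac12a^2+64\nu\big(\tfrac34+2a\big)=\tfrac12W^2.\tag{6}$$

This gives both $\|w^*\|\le W$ and $\Psi(w^*,t^*)\le W^2/2$.

Put $\varepsilon=\|w-w^*\|\le2\sqrt n\,\|r-r^*\|$. Replacing $w^*$ by $w$ changes each margin by at most $2\varepsilon$, and hence changes the total loss by at most $2n\gamma\varepsilon=128\varepsilon$. By the choice of $t$,

$$\Psi(w,t)\le\Psi(w,t^*)\le\tfrac12W^2+128\varepsilon.\tag{7}$$

On the other hand, the cluster containing point $i$ has at least $n/3$ members, each with margin at most $\theta_i(w,t)+2\rho\|w\|$. Thus

$$\Psi(w,t)\ge\frac n3\,\psi\big(\theta_i(w,t)+2\rho\|w\|\big)\ge\frac{64}3\Big(\frac34-\theta_i(w,t)-2\rho\|w\|\Big).\tag{8}$$

Comparing (7) with (8) and using $\|w\|\le W+\varepsilon$, we obtain

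$$\theta_i(w,t)\ge\frac34-\frac{3W^2}{128}-2\rho W-(6+2\rho)\varepsilon,$$

which implies (5). $\square$

The main theorem follows by substituting the threshold of [4, equation (26)]:

$$\Delta=\frac{\frac13(\bar K-3K^2)-\rho(1+\xi)\left(\frac43+2\nu\right)-\nu\left(\frac94+2\xi\right)-\frac16}{4\sqrt{2n}\left(1+\frac23\rho\right)}.\tag{9}$$

Hypothesis (25) of [4] says exactly that $\Delta>0$.

**Theorem 3.2** (cf. [4, Theorem 3.5]). *Let $K\in\mathbb R$ and $\bar K<1$ be such that $\Delta>0$. Suppose that $\|r-r^*\|\le\Delta$. Let $w=H^Tr$, and let $t$ be any minimizer of $f(w,\cdot)$. Then*

$$y_i(p_i^Tw+t)>1-\bar K$$

*for every well-classified point $i$. In particular, $(w,t)$ separates the two clusters.*

*Proof.* Clearing denominators in (9) gives

$$4\sqrt{2n}\,(3+2\rho)\Delta=\bar K-\tfrac12-3K^2-\rho W(4+6\nu)-\nu\big(\tfrac34+6W\big).$$

Since $W\ge a$, it follows that

$$0<4(3+\rho)\sqrt n\,\Delta\le\bar K-\tfrac12-4\rho W-\nu\big(\tfrac34+6a\big).\tag{10}$$

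As $\bar K<1$ and $W\ge a>1$, this forces $\rho a<\frac18$ and $\nu<\frac1{12}$. Consequently $a=(1+\rho a)/\sigma<\frac94$, and

$$\frac{3W^2}{128}=\frac{3a^2}{128}+\frac{3\nu}2+\nu\big(\tfrac34+6a\big)<\frac18+\frac18+\nu\big(\tfrac34+6a\big).\tag{11}$$

Substituting (10) and (11) into (5) yields $\theta_i(w,t)>1-\bar K+2\rho W$. $\square$

Taking $r=(u_k,v_k)$ and $K=K(\rho,\nu)$ as defined in [4] gives Theorem 3.5 of that paper. There it is also assumed that $K<1/2$, that the optimal margins of the well-classified points are at least $1-K$, and that a smallness condition [4, equation (22)] holds. None of these assumptions was used here. In particular, one may take $K=0$, which enlarges $\Delta$.

## 4 Conclusion

For the SVM, a single comparison with an explicit separator bounds both the norm and the loss of the optimal classifier. An approximate classifier inherits these bounds, and a cluster point with a small margin would contradict them. For the ESP, the iteration bound follows from the minimum-norm inequality once the set of residuals is written in terms of the two convex hulls.

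The estimate (8) uses only the size and diameter of a cluster and does not depend on how the classifier was computed. It may therefore be useful for primal methods and for data with more than two clusters.

## References

[1] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[3] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20(3):273–297, 1995.

[4] M. Hough and S. A. Vavasis. Data-dependent complexity of first-order methods for binary classification. arXiv:2512.03947, version of December 3, 2025.

[5] M. Hough and S. A. Vavasis. Data-dependent complexity of first-order methods for support vector machines. arXiv:2512.03947, revised version, 2026.

[6] M. Hough and S. A. Vavasis. Ellipsoid separation in data-dependent time via infimal displacement vectors. arXiv:2610.33902, 2026.

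[7] D. Hush, P. Kelly, C. Scovel, and I. Steinwart. QP algorithms with guaranteed accuracy and run time for support vector machines. *Journal of Machine Learning Research*, 7:733–769, 2006.

[8] T. Jiang, W. M. Moursi, and S. A. Vavasis. Range of the displacement operator of PDHG with applications to quadratic and conic programming. Preprint, 2023.

[9] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.

[10] P. K. Shivaswamy, C. Bhattacharyya, and A. J. Smola. Second order cone programming approaches for handling missing and uncertain data. *Journal of Machine Learning Research*, 7:1283–1314, 2006.

[11] K. Talwar. On the error resistance of hinge loss minimization. arXiv:2012.00989, 2020.

[12] P. Wolfe. Finding the nearest point in a polytope. *Mathematical Programming*, 11:128–149, 1976.

## A Regularizing the intercept

The formulation in the main text of [5] replaces $H$ in the dual by $\tilde H=(H\ \ y)$ and drops the constraint $y^Tr=0$. Let $\tilde r^*$ be the maximizer of this problem.

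**Theorem A.1.** *Under the assumptions of Section 3.2, let $r\in\mathbb R^n$, $(w,t)=\tilde H^Tr$ and $\eta=\|r-\tilde r^*\|$. Every well-classified point $i$ satisfies*

$$\theta_i(w,t)\ge\frac34-\frac{3W^2}{128}-2\rho W-(15+2\sqrt5\,\rho)\sqrt n\,\eta.$$

*Proof.* The argument of Lemma 3.1, now without a multiplier, shows that $(w^*,t^*):=\tilde H^T\tilde r^*$ minimizes $f(w,t)+t^2/2$. The classifier $(ae_1,0)$ has zero intercept, so (6) still holds.

The rows of $\tilde H$ have norm at most $\sqrt5$. Hence $\|(w,t)-(w^*,t^*)\|\le\sqrt{5n}\,\eta$, and corresponding margins differ by at most $5\sqrt n\,\eta$. It follows that

$$\|w\|\le W+\sqrt{5n}\,\eta,\qquad \Psi(w,t)\le\tfrac12W^2+320\sqrt n\,\eta.$$

Inequality (8) holds for every classifier, and combining it with these two bounds gives the result. $\square$
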